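\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\En}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\left\|#1\right\|}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\title{Five Weights per Coordinate: The Storage Capacity of\\ Dense Associative Memories with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense associative memories usually keep a copy of every pattern that they store. Hoover et al.\ removed this requirement by expanding the energy in $p$ random Fourier features, so that $N$ patterns in dimension $d$ share one vector of $p$ weights. However, their guarantee needs $p\gg N^2d$ and covers finitely many retrieval steps, which leaves the capacity of the model undetermined. In this paper, we determine it for well separated patterns and for $N$ of any polynomial order in $d$. If $Nd/p<1/5$, an explicit projection rule makes every pattern a strict local minimum of the energy. If $Nd/p>1/5$, no choice of weights makes all of them local minima. We also prove that the original Hebbian rule works with $p=\mathcal O(Nd)$ weights, for adversarial cues and any number of steps, with a retrieval error of order $\sqrt{Nd/p}$ kernel widths. The impossibility result rests on a pathwise version of the Lindeberg method, which controls the Hessians of the energy for all weight vectors at once.
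\end{abstract}

\section{Introduction}

An associative memory recovers a pattern from a corrupted cue by descending an energy function, and its basic figure of merit is the number of patterns that it can hold. In the Hopfield network \cite{hopfield}, all patterns are superposed in one set of weights, and this number is known. With $d$ neurons, it is about $0.138\,d$ for the Hebbian rule \cite{ags}, $d$ for the projection rule \cite{personnaz,kanter}, and $2d$ for unconstrained weights \cite{cover,gardner}. Dense associative memories \cite{krotov,demircigil,ramsauer} hold many more patterns, but in their usual form they spend $d$ new weights on a copy of each one.

Hoover, Chau, Strobelt, Ram and Krotov \cite{hoover} asked whether the two designs can be combined. They approximate the dense energy with $p$ random Fourier features \cite{rahimi}, so that all $N$ patterns are superposed in one vector of length $p$. Their analysis bounds the distance between the exact and the approximate retrieval trajectories. Over a time of order one, the bound is at best of order $N\sqrt{d/p}$, and it deteriorates with the number of steps. It is therefore informative only when $p\gg N^2d$, although the list of patterns takes just $Nd$ numbers, and it does not show that the approximate energy has a minimum near any pattern. The first question that one asks of a memory is thus open for this model:
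\begin{center}
\textit{How many patterns can $p$ shared weights turn into minima of the energy?}
\end{center}
We answer it in the limit where $d\to\infty$ and the \emph{load} $Nd/p$ tends to a constant $\alpha$. The patterns are deterministic, and they are only required to satisfy a separation condition.

\paragraph{Main contribution.} We prove two results.
\begin{itemize}
\item The capacity for exact storage is $\alpha=1/5$ (Theorem \ref{thm:main}). Below this load, an orthogonal projection of the Hebbian weights makes all patterns strict local minima. Above it, \emph{no} weights store all the patterns, whatever the learning rule and even if degenerate minima are allowed.
\item The Hebbian rule of \cite{hoover} works at every small enough constant load (Theorem \ref{thm:hebb}). Gradient descent converges linearly from every cue within a fixed number of kernel widths of a pattern, to a point at distance $\Theta(\sqrt\alpha)$ kernel widths from it. This improves the sufficient number of weights from $N^2d$ to $Nd$, with no logarithmic factor.
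\end{itemize}
The features are far from Gaussian: each one is a function of only $d+1$ random numbers, while it enters the constraints of all $N$ patterns. Two arguments deal with this.
\begin{itemize}
\item Polynomials of low degree cannot distinguish the phases of the features from independent ones. With independent phases, the gradients at the patterns do not depend on the signs of the cosines, and these signs provide fresh randomness for the Hessians of the \emph{trained} energy.
\item To rule out all weight vectors, we need failure probabilities far below $e^{-p}$, which low moments cannot give directly. We obtain them by revealing the features one at a time and setting aside the few that behave atypically.
\end{itemize}

\section{Related work}\label{sec:rel}

\paragraph{Associative memories with a fixed set of weights.} Theorem \ref{thm:main} is a counterpart of the Cover--Gardner threshold \cite{cover,gardner} for real-valued patterns, where stability is a semidefinite constraint in place of a list of linear inequalities. Theorem \ref{thm:hebb} is a counterpart of Newman's theorem \cite{newman} on Hebbian retrieval with small errors. The closest work is \cite{hoover}, which introduces our model. Kernel memory networks \cite{iatropoulos} use minimum norm interpolation to make patterns fixed points of an update map. More recently, \cite{zhang} studies cross-talk in key-value memories with finitely many random features, and \cite{barnfield,giorlandino} derive sharp thresholds for linear key-value memories. These three papers concern a single lookup, and not the minima of an energy.

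\paragraph{Sketching and super-resolution.} The Hebbian vector is the sketch used in compressive clustering, where uniform recovery guarantees hold with $N^2d$ features up to logarithms \cite{gribonval,belhadji}. Trigonometric sums with prescribed peaks are the dual certificates of super-resolution \cite{candes}. Poon, Keriven and Peyr\'e \cite{poon} build them from a number of random features that is linear in $N$ up to logarithms and polynomial in $d$. Like their certificates, our projection rule forces the gradient to vanish at the given points. Their analysis needs the empirical kernel to be close to its mean, which fails at the loads considered here, and it gives no impossibility result.

\paragraph{Random landscapes and uniform lower bounds.} The local maxima of a stationary Gaussian field in high dimension lie above a threshold height, because the Hessian is a shifted Wigner matrix \cite{fyodorov,bray}. We show that a threshold of this kind survives when the weights are chosen with full knowledge of the features and of the patterns. The plan of beating a union bound over parameters by strong concentration is also that of Bubeck and Sellke \cite{bubeck}, who use isoperimetry of the data. Our patterns are deterministic, and the concentration comes from a modification of Lindeberg's replacement method \cite{chatterjee}.

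\section{Preliminaries}\label{sec:prel}

\paragraph{Notation.} We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, $\norm{\cdot}_F$ for the Frobenius norm, and $\otimes$ for the Kronecker product. For a set of indices $S$, the vector $t_S$ agrees with $t$ on $S$ and vanishes elsewhere. Asymptotic notation refers to $d\to\infty$. Throughout, $n=Nd$ and $\ell=\log d$.

\paragraph{The model.} Given patterns $\xi_1,\dots,\xi_N\in\R^d$ and an inverse temperature $\beta>0$, the dense associative memory has energy $-\beta^{-1}\log\sum_\mu e^{-\beta\norm{x-\xi_\mu}^2/2}$. We call $\beta^{-1/2}$ the kernel width. Draw independently $\omega_1,\dots,\omega_p\sim\mathcal N(0,I_d)$ and $b_1,\dots,b_p$ uniform on $[0,2\pi]$. A vector of weights $t\in\R^p$ defines
\begin{equation}\label{eq:model}
f_t(x)=\frac{\sqrt2}{p}\sum_{a=1}^p t_a\cos\big(\sqrt\beta\,\omega_a^\top x+b_a\big),\qquad \En_t(x)=-\frac1\beta\log f_t(x),
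\end{equation}
where the energy $\En_t$ is defined on the set $\{f_t>0\}$. This is the model of \cite{hoover}, in its version with one cosine and one random offset per frequency. As in that paper, the features do not depend on the patterns and are not counted among the weights. Set
\[
\theta_{a\mu}=\sqrt\beta\,\omega_a^\top\xi_\mu+b_a,\qquad c_{a\mu}=\sqrt2\cos\theta_{a\mu},\qquad s_{a\mu}=\sqrt2\sin\theta_{a\mu},
\]
and let $c_a,s_a\in\R^N$ collect these values over $\mu$. The \emph{Hebbian weights} of \cite{hoover} are $h_a=\sum_\mu c_{a\mu}$. They satisfy $\E f_h(x)=\sum_\mu e^{-\beta\norm{x-\xi_\mu}^2/2}$.

\paragraph{Exact storage.} We say that $t$ \emph{stores} the patterns if every $\xi_\mu$ is a local minimum of $\En_t$. Define
\begin{equation}\label{eq:AH}
z_a=s_a\otimes\omega_a,\qquad A=[z_1,\dots,z_p]\in\R^{n\times p},\qquad H_\mu(t)=\frac1p\sum_{a=1}^p t_a c_{a\mu}\,\omega_a\omega_a^\top .
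\end{equation}
The gradients $\nabla f_t(\xi_\mu)$ are the blocks of $-\sqrt\beta At/p$, and $\nabla^2f_t(\xi_\mu)=-\beta H_\mu(t)$. Hence, any $t$ that stores the patterns satisfies
\begin{equation}\label{eq:nec}
t\neq0,\qquad At=0,\qquad H_\mu(t)\succeq0\quad\text{for all }\mu .
\end{equation}

\paragraph{The projection rule.} Let $\Pi$ be the orthogonal projector onto $\ker A$, and set $t^*=\Pi h$. This is the vector closest to $h$ for which all patterns are critical points. It is also the limit of gradient descent on $\sum_\mu\norm{\nabla f_t(\xi_\mu)}^2$, started from $t=h$ with a small step size.

\section{Main Result for Exact Storage}\label{sec:exact}

This section identifies the load up to which the patterns can be stored. The following two assumptions are in force in the rest of the paper.

\begin{assumption}[Scaling]\label{ass:scale}
There are constants $\alpha,\gamma>0$ such that $Nd/p\to\alpha$ and $d^{\gamma}\le N\le d^{1/\gamma}$.
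\end{assumption}

The number of patterns may thus be much smaller or much larger than the dimension.

\begin{assumption}[Separation]\label{ass:sep}
Let $m=\ell^{20}$. For every non-zero $k\in\mathbb Z^N$ with $\sum_\mu k_\mu=0$ and $\sum_\mu|k_\mu|\le m$,
\[
\sqrt\beta\,\Big\|\sum_\mu k_\mu\xi_\mu\Big\|\ge m .
\]
\end{assumption}

For $k=e_\mu-e_\nu$, this asks that the patterns are a polylogarithmic number of kernel widths apart. The other choices of $k$ exclude short additive relations, such as $\xi_1+\xi_2=\xi_3+\xi_4$. Patterns with no integer relation satisfy the assumption when $\beta$ is large enough.

It also holds, with probability $1-o(1)$, for independent uniform patterns in $\{0,d^{-1/2}\}^d$, as in the experiments of \cite{hoover}, whenever $\beta\ge4m^2$. Indeed, the coordinates of $\sqrt d\sum_\mu k_\mu\xi_\mu$ are independent integers, each non-zero with probability at least $1/2$. Thus $\|\sum_\mu k_\mu\xi_\mu\|\ge1/2$ with probability at least $1-e^{-d/8}$, and there are only $(2N+1)^m=e^{o(d)}$ vectors $k$. We have not optimized the exponent $20$.

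\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:scale} and \ref{ass:sep}, the following statements hold with probability $1-o(1)$ over the features.
\begin{enumerate}
\item[(i)] If $\alpha<1/5$, then $t^*$ stores the patterns. More precisely, for all $\mu$ we have $f_{t^*}(\xi_\mu)>0$, $\nabla\En_{t^*}(\xi_\mu)=0$ and
\[
\norm{\nabla^2\En_{t^*}(\xi_\mu)-I}\le2\sqrt{\frac{\alpha}{1-\alpha}}+o(1)<1 .
\]
\item[(ii)] If $\alpha>1/5$, then no $t\in\R^p$ satisfies \eqref{eq:nec}. In particular, no $t$ stores the patterns.
\end{enumerate}
\end{theorem}

The capacity is therefore $(1+o(1))\,p/(5d)$ patterns, that is, five weights for each stored coordinate.

\paragraph{Where the constant comes from.} A critical point imposes $d$ linear equations on $t$. To be a maximum of $f_t$, it must also rise above the fluctuations of the Hessian, which takes a height of $2\sqrt d$ standard deviations of $f_t$. This uses the equivalent of $(2\sqrt d)^2=4d$ further weights. Counting equations alone would overestimate the capacity by a factor of five.

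\paragraph{Optimality of the projection rule.} For binary networks, the projection rule reaches half of the Cover--Gardner capacity. Here it reaches the full capacity, so solving the semidefinite program \eqref{eq:nec} gains nothing over a least squares problem. Since part (ii) only involves \eqref{eq:nec}, it is unchanged if $-\log$ is replaced by another strictly decreasing function.

\subsection{Outline of the Argument of Theorem \ref{thm:main}}

\paragraph{Step 1. Decoupling the phases.} In the \emph{decoupled model}, the $\theta_{a\mu}$ are replaced by independent uniform angles, independent of the $\omega_a$. For $N>d+1$, its law is singular with respect to the true one. Nevertheless, by Assumption \ref{ass:sep}, polynomials of degree at most $m$ have almost the same mean in the two models. Taking traces of high powers, we can transfer bounds on operator norms with no loss in the constant. This is done in Appendix \ref{app:useful}.

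\paragraph{Step 2. The Hessians of the projection rule.}

\begin{theorem}\label{thm:proj}
Let $\alpha\le1/4$. With probability $1-o(1)$,
\begin{equation}\label{eq:proj1}
\norm A^2\le10p,\qquad \norm{t^*}^2=(1-\alpha+o(1))Np,\qquad \sum_a(t^*_a)^4\le\ell N^2p,
\end{equation}
and, uniformly in $\mu$,
\begin{equation}\label{eq:proj2}
f_{t^*}(\xi_\mu)=1-\alpha+o(1),\qquad \norm{H_\mu(t^*)-(1-\alpha)I}\le2\sqrt{\alpha(1-\alpha)}+o(1).
\end{equation}
\end{theorem}

\emph{Proof sketch.} In the decoupled model, the map $\theta\mapsto\pi-\theta$ preserves the sine and reverses the cosine. Hence, the signs of the $c_{a\mu}$ are independent of $\Pi$. The contribution of $\xi_\mu$ to its own Hessian concentrates around $(1-\alpha)I$. The other patterns contribute a Rademacher matrix series of variance $\alpha(1-\alpha)I$, whose norm we bound with \cite{bbvh,bvh}. To return to the true model, we approximate $\Pi$ by a polynomial in $A^\top A$. See Appendix \ref{app:proj}. \qed

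\paragraph{Step 3. Maxima must be high, for all weights.}

\begin{theorem}\label{thm:height}
Fix $\kappa,\sigma_0\in(0,1)$. With probability $1-o(1)$, the following holds for every $t$ with $\norm t^2=p$. Let $S=\{a:|t_a|>\ell^5\}$ and $\sigma=\norm{t_{S^c}}/\sqrt p$. If $\sigma\ge\sigma_0$ and $H_\mu(t)\succeq0$ for all $\mu$, then
\begin{equation}\label{eq:height}
\frac1N\sum_\mu f_t(\xi_\mu)\ge(2-\kappa)\,\sigma\sqrt{\frac dp}.
\end{equation}
\end{theorem}

\emph{Proof sketch.} Fix $t$. We start from Gaussian Hessians and replace the Gaussian noise by the true features, one at a time, while tracking a smoothed average of the negative parts of the eigenvalues. After averaging over the $N$ patterns and the $d$ eigenvalues, a step changes this quantity by $o(1/p)$ with high probability, and not only in expectation. We set aside the features for which this fails. Since the features are independent, the chance of setting aside many of them is at most $e^{-p\ell^2}$, which permits a union bound over $t$. The features set aside are restored with a bound that does not depend on $t$. See Appendix \ref{app:height}. \qed

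Part (i) of Theorem \ref{thm:main} follows from \eqref{eq:proj2}. For part (ii), if $At=0$, then the left side of \eqref{eq:height} equals $\langle t,t^*\rangle/(Np)$, which by \eqref{eq:proj1} is at most about $\sigma\sqrt{(1-\alpha)/N}$. The right side is about $2\sigma\sqrt{\alpha/N}$. This forces $4\alpha\le1-\alpha$. Appendix \ref{app:main} completes the argument.

\section{Main Result for the Hebbian Rule}\label{sec:hebb}

Computing $t^*$ requires all the patterns at once, whereas the Hebbian weights can be updated one pattern at a time. This section shows that the Hebbian rule works at the same scale $p\asymp Nd$, at the price of a small retrieval error.

\begin{theorem}\label{thm:hebb}
For every $r\ge1$ there is $\alpha_r>0$ with the following property. Let Assumptions \ref{ass:scale} and \ref{ass:sep} hold with $\alpha\le\alpha_r$, and let $B_\mu$ be the closed ball of radius $r/\sqrt\beta$ around $\xi_\mu$. With probability $1-o(1)$, for all $\mu$, the energy $\En_h$ is defined and strongly convex on $B_\mu$, and its minimizer $\hat\xi_\mu$ on $B_\mu$ satisfies
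\begin{equation}\label{eq:err}
\tfrac12\sqrt\alpha\le\sqrt\beta\,\|\hat\xi_\mu-\xi_\mu\|\le2\sqrt\alpha .
\end{equation}
On the same event, for every cue $x_0\in B_\mu$ and every $\eta\in(0,1]$, the iterates $x_{j+1}=x_j-\eta\nabla\En_h(x_j)$ satisfy $\|x_j-\hat\xi_\mu\|\le(1-3\eta/4)^j\|x_0-\hat\xi_\mu\|$ for all $j\ge0$.
\end{theorem}

\emph{Proof sketch.} The weights $h_a$ are of order $\sqrt N$, rather than $N$, because the phases of different patterns cancel. A chaining argument over $B_\mu$ then shows that, in units of the kernel width, $f_h$ is within $\mathcal O(\sqrt\alpha)$ of a single Gaussian bump in $C^2$ norm. The energy of a single bump is exactly quadratic. See Appendix \ref{app:hebb}. \qed

\paragraph{Comparison with the trajectory bound.} Theorem 2 of \cite{hoover} needs no separation, but its error grows linearly in $N$ and accumulates along the trajectory. Under Assumption \ref{ass:sep}, the error \eqref{eq:err} grows as $\sqrt N$ and does not accumulate, and the cue may depend on the features. The lower bound in \eqref{eq:err} shows that this rate is exact.

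\section{Conclusions}

A dense associative memory with $p$ random Fourier features stores $(1+o(1))\,p/(5d)$ separated patterns exactly, and a projection of the Hebbian weights attains this limit. The Hebbian weights themselves retrieve the same order of patterns approximately. Three questions remain. For the projection rule, we prove a gap in the Hessian at each pattern, but we do not bound the size of its basin. Our sign symmetry does not apply to the variant of the model with both a sine and a cosine for each frequency. Finally, we do not know how the threshold changes when the kernel width is comparable to the distance between the patterns.

{\small
\begin{thebibliography}{99}
\bibitem{ags} D. J. Amit, H. Gutfreund, H. Sompolinsky. Storing infinite numbers of patterns in a spin-glass model of neural networks. \emph{Phys. Rev. Lett.}, 1985.
\bibitem{bbvh} A. S. Bandeira, M. T. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 2023.
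\bibitem{barnfield} N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory: from top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.
\bibitem{belhadji} A. Belhadji, R. Gribonval. Revisiting RIP guarantees for sketching operators on mixture models. arXiv:2312.05573, 2023.
\bibitem{bdfkk} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, D. Kutzarova. Explicit constructions of RIP matrices and related problems. \emph{Duke Math. J.}, 2011.
\bibitem{bvh} T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.}, 2024.
\bibitem{bray} A. J. Bray, D. S. Dean. Statistics of critical points of Gaussian fields on large-dimensional spaces. \emph{Phys. Rev. Lett.}, 2007.
\bibitem{bubeck} S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
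\bibitem{candes} E. J. Cand\`es, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. \emph{Comm. Pure Appl. Math.}, 2014.
\bibitem{chatterjee} S. Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.}, 2006.
\bibitem{cover} T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, 1965.
\bibitem{demircigil} M. Demircigil, J. Heusel, M. L\"owe, S. Upgang, F. Vermet. On a model of associative memory with huge storage capacity. \emph{J. Stat. Phys.}, 2017.
\bibitem{fyodorov} Y. V. Fyodorov. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. \emph{Phys. Rev. Lett.}, 2004.
\bibitem{gardner} E. Gardner. The space of interactions in neural network models. \emph{J. Phys. A}, 1988.
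\bibitem{giorlandino} A. Giorlandino, S. Goldt, A. Maillard. Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.
\bibitem{gribonval} R. Gribonval, G. Blanchard, N. Keriven, Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. \emph{Math. Stat. Learn.}, 2021.
\bibitem{glpt} O. Gu\'edon, A. E. Litvak, A. Pajor, N. Tomczak-Jaegermann. On the interval of fluctuation of the singular values of random matrices. \emph{J. Eur. Math. Soc.}, 2017.
\bibitem{hoover} B. Hoover, D. H. Chau, H. Strobelt, P. Ram, D. Krotov. Dense associative memory through the lens of random features. \emph{NeurIPS}, 2024. arXiv:2410.24153.
\bibitem{hopfield} J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{PNAS}, 1982.
\bibitem{iatropoulos} G. Iatropoulos, J. Brea, W. Gerstner. Kernel memory networks: a unifying framework for memory modeling. \emph{NeurIPS}, 2022.
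\bibitem{kanter} I. Kanter, H. Sompolinsky. Associative recall of memory without errors. \emph{Phys. Rev. A}, 1987.
\bibitem{krotov} D. Krotov, J. J. Hopfield. Dense associative memory for pattern recognition. \emph{NeurIPS}, 2016.
\bibitem{nelson} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 1973.
\bibitem{newman} C. M. Newman. Memory capacity in neural network models: rigorous lower bounds. \emph{Neural Networks}, 1988.
\bibitem{personnaz} L. Personnaz, I. Guyon, G. Dreyfus. Information storage and retrieval in spin-glass like neural networks. \emph{J. Physique Lett.}, 1985.
\bibitem{poon} C. Poon, N. Keriven, G. Peyr\'e. The geometry of off-the-grid compressed sensing. \emph{Found. Comput. Math.}, 2023.
\bibitem{rahimi} A. Rahimi, B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem{ramsauer} H. Ramsauer et al. Hopfield networks is all you need. \emph{ICLR}, 2021.
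\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{weissler} F. B. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. \emph{J. Funct. Anal.}, 1980.
\bibitem{zhang} J. Zhang, D. Zhang, P. Charatpangoon, B. Menon, M. E. MacDonald, W. Qiu, A. Ganesh. A geometry-based capacity theory for finite-feature associative memory. arXiv:2610.09056, 2026.
\end{thebibliography}
}

\newpage
\appendix

\section{Additional Notation and Quoted Results}\label{app:not}

After rescaling space by $\sqrt\beta$, we take $\beta=1$. The dimension $d$ is always large enough. The letters $C,c>0$ denote constants that may depend on $\alpha$, $\gamma$ and other fixed parameters. We write $Y_a=\omega_a\omega_a^\top-I$.

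A \emph{polynomial} is a polynomial with complex coefficients in the entries of the $\omega_a$ and in the variables $e^{\pm\ii\theta_{a\mu}}$. Its \emph{mass} is the sum of the moduli of its coefficients. The mass of a product is at most the product of the masses.

We write $\P^\circ$, $\E^\circ$ and $\norm\cdot^\circ_{L^q}$ for the decoupled model, and we omit the circle for the true model. In both, the features $a=1,\dots,p$ are i.i.d. An event of the decoupled model holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $\exp(-d^c)$. A bound containing $o(1)$ holds w.o.p.\ if it does so with any fixed $\varepsilon>0$ in place of $o(1)$. We write $X\prec Y$ if $|X|\le d^\varepsilon Y$ w.o.p.\ for every fixed $\varepsilon>0$. Since $N$ and $p$ are polynomial in $d$, such statements survive union bounds over $a$ and $\mu$.

Besides the Bernstein, Hanson--Wright, Gaussian concentration and matrix Chernoff inequalities \cite{vershynin,tropp}, we use the following four results. In them, $\zeta$ and $\zeta'$ are independent vectors of independent uniform signs.

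\begin{enumerate}
\item[(F1)] \emph{Hypercontractivity} \cite{nelson,weissler}. A polynomial $Q$ of degree $r$ satisfies $\norm Q^\circ_{L^q}\le q^{r/2}\norm Q^\circ_{L^2}$ for $q\ge2$. This follows by tensorizing the inequalities for the Ornstein--Uhlenbeck semigroup and for the Poisson semigroup on the circle. For bounded $r$, it gives $Q\prec\norm Q^\circ_{L^2}$.

\item[(F2)] \emph{Matrix Khintchine inequality} \cite{tropp}. For symmetric $D\times D$ matrices $B_k$ and $q\ge\log(3D)$, the $L^q$ norm of $\|\sum_k\zeta_kB_k\|$ is at most $C\sqrt q\,\|\sum_kB_k^2\|^{1/2}$.

\item[(F3)] \emph{Decoupling} \cite[Section 6.1]{vershynin}. For matrices $B_{kl}$ and $q\ge1$, the $L^q$ norm of $\|\sum_{k\ne l}\zeta_k\zeta_lB_{kl}\|$ is at most $4$ times that of $\|\sum_{k,l}\zeta_k\zeta'_lB_{kl}\|$.

\item[(F4)] \emph{Sharp matrix concentration} \cite{bbvh,bvh}. Let $X$ be a sum of independent centered symmetric $D\times D$ matrices, each of norm at most $R$. Suppose that $\norm{\E X^2}\le\sigma^2$ and that $\E\langle X,M\rangle^2\le v^2\norm M_F^2$ for all $M$. Then, for $\tau\ge\log(3D)$ and an absolute constant $C$, with probability at least $1-CDe^{-\tau}$,
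\[
\norm X\le2\sigma+C\tau\big(\sqrt{v\sigma}+v+R^{1/3}\sigma^{2/3}+R\big).
\]
In particular, if $D\le d^C$ and $v,R\le d^{-c}\sigma$, then $\norm X\le(2+o(1))\sigma$ w.o.p.
\end{enumerate}

\section{Useful Lemmas}\label{app:useful}

\begin{lemma}\label{lem:match}
Let $Q$ be a polynomial of degree at most $m$ and mass at most $e^m$. Then $|\E Q-\E^\circ Q|\le e^{-m}$. If an event $\mathcal G$ holds w.o.p., then also $|\E Q-\E^\circ[Q\mathbf 1_{\mathcal G}]|\le2e^{-m}$.
\end{lemma}

\begin{proof}
Consider a monomial $\prod_a\pi_a(\omega_a)\exp(\ii\sum_\mu k_{a\mu}\theta_{a\mu})$, where each $\pi_a$ is a monomial. If all $k_{a\mu}$ vanish, its two expectations agree. Otherwise its decoupled expectation is $0$, and its true expectation factorizes over $a$. Take $a$ such that $(k_{a\mu})_\mu\ne0$. If $\sum_\mu k_{a\mu}\ne0$, this factor vanishes on averaging over $b_a$. If not, put $u=\sum_\mu k_{a\mu}\xi_\mu$, so that $\norm u\ge m$ by Assumption \ref{ass:sep}. By a shift of the Gaussian integral and H\"older's inequality,
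\[
\big|\E\,\pi_a(\omega_a)e^{\ii\omega_a^\top u}\big|=e^{-\norm u^2/2}\,\big|\E\,\pi_a(\omega_a+\ii u)\big|\le e^{-\norm u^2/2}(\sqrt m+\norm u)^m\le e^{-m^2/2}(2m)^m .
\]
The product of the other factors is at most $m^{m/2}$ in modulus. So each monomial contributes an error of at most $e^{-m^2/4}$, which proves the first claim. The second follows from Cauchy--Schwarz, since $\norm Q^\circ_{L^2}\le e^m(2m)^{m/2}$ and $\P^\circ(\mathcal G^c)\le\exp(-d^c)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $M$ be a real symmetric matrix of size $1\le D\le d^C$, whose entries are polynomials of degree at most $\ell^3$ and mass at most $e^{\ell^4}$. Let $\rho\ge d^{-C}$ be deterministic. If $\norm M\le\rho$ w.o.p.\ in the decoupled model, then $\P(\norm M>(1+1/\ell)\rho)\le e^{-\ell^2}$.
\end{lemma}

\begin{proof}
Let $k=\lceil\ell^3\rceil$. The polynomial $\tr M^{2k}$ has degree $\mathcal O(\ell^6)$ and mass $e^{\mathcal O(\ell^7)}$. By Lemma \ref{lem:match}, $\E\tr M^{2k}\le D\rho^{2k}+2e^{-m}\le2D\rho^{2k}$. By Markov's inequality, the probability is at most $2D(1+1/\ell)^{-2k}\le e^{-\ell^2}$.
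\end{proof}

\begin{lemma}\label{lem:tail}
Let $Q$ be a polynomial of degree $r\le6$ in the variables of a single feature, and let $2\le q\le\ell^{15}$ be even. In the true model,
\[
\norm Q_{L^q}\le2q^{r/2}\norm Q^\circ_{L^2},\qquad \P\big(|Q|>6q^{r/2}\norm Q^\circ_{L^2}\big)\le e^{-q}.
\]
\end{lemma}

\begin{proof}
We may assume $\norm Q^\circ_{L^2}=1$. Expand $Q$ in the orthonormal basis of products of Hermite polynomials and characters. At most $d^C$ basis elements appear, each of bounded mass, so $Q$ has mass at most $d^C$. Lemma \ref{lem:match} thus applies to $|Q|^q$, and (F1) gives $\E|Q|^q\le q^{rq/2}+1$. The tail bound follows from Markov's inequality.
\end{proof}

The next proof adapts arguments for restricted isometries with heavy-tailed columns \cite{glpt}, and it uses the reduction to flat vectors of \cite{bdfkk}.

\begin{lemma}\label{lem:rip}
In the true model, with probability $1-o(1)$:
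\begin{enumerate}
\item[(a)] $\norm{Ax}^2\ge\frac n2\norm x^2$ for all $x\in\R^p$ with at most $p/\ell^{10}$ non-zero entries;
\item[(b)] $\sum_\mu\|\sum_ax_ac_{a\mu}Y_a\|_F^2\le4Nd^2\norm x^2$ for all $x\in\R^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(Z_a,\rho,k)$ be $(z_a,n,p/\ell^{10})$ in case (a), and $(c_a\otimes\operatorname{vec}Y_a,Nd^2,p)$ in case (b). Let $Z$ be the matrix with columns $Z_a$. In both cases, $k\ell^8=o(\rho)$ and $\E^\circ\langle Z_a,u\rangle^2\le2\norm u^2$. By Lemma \ref{lem:tail}, for $\lambda=C\ell^3$ and every fixed $u$,
\[
\P(|\langle Z_a,u\rangle|>\lambda\norm u)\le e^{-\ell^2}.
\]
The same lemma, applied to $\norm{s_a}^2-N$, $\norm{c_a}^2-N$ and $\norm{\omega_a}^2-d$, shows that $\norm{Z_a}^2=(1+o(1))\rho$ for all $a$, with probability $1-o(1)$.

Call $x$ \emph{flat} if its entries are in $\{0,\pm1\}$. For flat $x$ with $j\ge1$ non-zero entries, call $a\notin\operatorname{supp}x$ \emph{bad} if $|\langle Z_a,Zx\rangle|>\lambda\norm{Zx}$. Given the columns in $\operatorname{supp}x$, these events are independent. So the probability that more than $j/4$ indices are bad is at most $(pe^{-\ell^2})^{j/4}$. There are at most $(2p)^j$ such $x$. Summing over $j$, with probability $1-o(1)$, every flat $x$ has at most $\norm x^2/4$ bad indices.

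Let $B$ be the maximum of $\norm{Zx}$ over $k$-sparse unit vectors. Let $\Gamma$ be the maximum of $|\langle Zx,Zy\rangle|/(\norm x\norm y)$ over non-zero, flat, $k$-sparse $x,y$ with disjoint supports. Take a maximizing pair with $\norm x\le\norm y$, and split $y$ according to whether an index is bad for $x$. This gives
\[
\Gamma\norm x\norm y\le\lambda\norm y^2B\norm x+\Gamma\norm x\frac{\norm y}2,\qquad\text{so}\qquad\Gamma\le2\lambda\sqrt k\,B .
\]
Let $x$ be $k$-sparse, with ordered absolute values $x_1^*\ge x_2^*\ge\dots$. Then $x=\sum_j(x_j^*-x_{j+1}^*)x^{(j)}$, where $x^{(j)}$ is flat and supported on the $j$ largest entries. Moreover,
\[
\sum_j(x_j^*-x_{j+1}^*)\sqrt j\le\sum_jx_j^*/\sqrt j\le C\sqrt\ell\norm x.
\]
Hence $|\langle Zx,Zy\rangle|\le C\ell\,\Gamma\norm x\norm y$ for all $k$-sparse $x,y$ with disjoint supports. For a uniformly random subset $T$ of the indices, we obtain
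\[
\Big|\norm{Zx}^2-\sum_ax_a^2\norm{Z_a}^2\Big|=4\,\big|\E_T\langle Zx_T,Zx_{T^c}\rangle\big|\le C\ell^4\sqrt k\,B\norm x^2=o(\sqrt\rho)\,B\norm x^2 .
\]
Maximizing over $x$ gives $B\le2\sqrt\rho$. Substituting back, $\norm{Zx}^2=(1+o(1))\rho\norm x^2$ for all $k$-sparse $x$.
\end{proof}

\section{Proofs for Exact Storage}

\subsection{Proof of Theorem \ref{thm:proj}}\label{app:proj}

In this subsection $\alpha\le1/4$, so that $n\le p/3$. Set $\Sigma=AA^\top$ and $\Sigma_a=\Sigma-z_az_a^\top$.

\begin{lemma}\label{lem:A}
In the decoupled model, w.o.p., for all $a$ and $\mu$:
\begin{enumerate}
\item[(a)] $\norm{\omega_a}^2=(1+o(1))d$ and $\norm{c_a}^2=(1+o(1))N$, and both $\frac1p\sum_b\omega_b\omega_b^\top$ and $\frac1p\sum_bc_{b\mu}^2\omega_b\omega_b^\top$ are within $o(1)$ of $I$ in operator norm;
\item[(b)] $cp\,I\preceq\Sigma_a\preceq\Sigma\preceq9p\,I$;
\item[(c)] $\Pi_{aa}=1-\alpha+o(1)$.
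\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first two claims follow from (F1). The vectors $\omega_b$ and $c_{b\mu}\omega_b$ are isotropic and sub-Gaussian, and $d/p\to0$. So the last two follow from \cite[Theorem 4.6.1]{vershynin}.

(b) Condition on frequencies that satisfy the bounds in (a) which involve them alone. Apply (F4) to the symmetric dilation of $A=\sum_{a,\mu}s_{a\mu}(e_\mu\otimes\omega_a)e_a^\top$. The conditional means of $AA^\top$ and $A^\top A$ are $I_N\otimes\sum_a\omega_a\omega_a^\top$ and $\operatorname{diag}(N\norm{\omega_a}^2)$, so we can take $\sigma^2=2p$. The matrices $(e_\mu\otimes\omega_a)e_a^\top$ are orthogonal to each other in the Frobenius inner product, so we can take $v,R\le C\sqrt d$. As $d/p\le Cd^{-\gamma}$, we get $\norm A\le3\sqrt p$ w.o.p.

For the lower bound, view a unit vector $u\in\R^n$ as a matrix $U\in\R^{N\times d}$, so that $\langle z_b,u\rangle=s_b^\top U\omega_b$. The characteristic function of $\sin\theta$ is the Bessel function $J_0$. It satisfies $|J_0(y)|\le(1+cy^2)^{-1/4}$, because $J_0(y)=1-y^2/4+\mathcal O(y^4)$, $|J_0(y)|<1$ for $y\neq0$, and $J_0(y)=\mathcal O(|y|^{-1/2})$. Averaging first over $s_b$,
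\[
\big|\E^\circ e^{\ii y\langle z_b,u\rangle}\big|\le\E\,(1+cy^2\norm{U\omega_b}^2)^{-1/4}\le C|y|^{-1/2}\,\E\norm{U\omega_b}^{-1/2}\le C|y|^{-1/2}.
\]
The last step is Jensen's inequality, since $\norm{U\omega_b}^2$ is a convex combination of squared standard Gaussians. Averaging over $y\sim\mathcal N(0,2/\varepsilon^2)$ gives $\E^\circ e^{-\langle z_b,u\rangle^2/\varepsilon^2}\le C\sqrt\varepsilon$. Hence,
\[
\P^\circ(u^\top\Sigma_au\le\varepsilon^2p)\le e^p(C\sqrt\varepsilon)^{p-1}.
\]
The unit sphere has an $(\varepsilon/6)$-net of size at most $(18/\varepsilon)^{p/3}$. For a small constant $\varepsilon$, the union bound over this net is at most $e^{-p}$. Together with $\norm A\le3\sqrt p$, this gives $\Sigma_a\succeq(\varepsilon^2p/4)I$ w.o.p.

(c) By the Sherman--Morrison formula, $\Pi_{aa}=(1+z_a^\top\Sigma_a^{-1}z_a)^{-1}$ and $|\tr\Sigma_a^{-1}-\tr\Sigma^{-1}|\le\norm{\Sigma_a^{-1}}\le C/p$. Condition on $\Sigma_a$, which is independent of $z_a$. Given $s_a$, the quantity $z_a^\top\Sigma_a^{-1}z_a$ is a quadratic form in $\omega_a$ with a matrix of norm at most $CN/p$. Its conditional mean is a quadratic form in $s_a$ with a matrix of norm at most $Cd/p$ and trace $\tr\Sigma_a^{-1}$. Two applications of the Hanson--Wright inequality give
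\[
z_a^\top\Sigma_a^{-1}z_a-\tr\Sigma_a^{-1}\prec(N\sqrt d+d\sqrt N)/p\le d^{-c}.
\]
So all $\Pi_{aa}$ are within $o(1)$ of $(1+\tr\Sigma^{-1})^{-1}$. Their average is $1-n/p$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:chaos}
Let $\zeta$ be a vector of independent uniform signs. Let $U,V$ be fixed matrices with $p$ rows and norm at most $1$, and let $X_1,\dots,X_p$ be fixed symmetric matrices of a common size at most $d$. Then,
\[
\Big\|\sum_a\big((U\zeta)_a(V\zeta)_a-(UV^\top)_{aa}\big)X_a\Big\|\prec\Big\|\sum_aX_a^2\Big\|^{1/2}.
\]
\end{lemma}

\begin{proof}
The matrix on the left is $\sum_{k\ne l}\zeta_k\zeta_l\sum_aU_{ak}V_{al}X_a$. By (F3), it suffices to bound the moments of $\|\sum_k\zeta_kB_k\|$, where $B_k=\sum_aU_{ak}X'_a$ and $X'_a=(V\zeta')_aX_a$. Since $UU^\top\preceq I$,
\[
\sum_kB_k^2=\sum_{a,b}(UU^\top)_{ab}X'_aX'_b\preceq\sum_a(X'_a)^2\preceq\norm{V\zeta'}_\infty^2\sum_aX_a^2 .
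\]
For $q\ge\log(3p)$, the $L^q$ norm of $\norm{V\zeta'}_\infty$ is at most $C\sqrt q$. By (F2), the $L^q$ norm of the left side is then at most $Cq\|\sum_aX_a^2\|^{1/2}$. Apply Markov's inequality with $q=d^{\varepsilon/2}$.
\end{proof}

\begin{lemma}\label{lem:dec}
In the decoupled model, w.o.p., \eqref{eq:proj2} holds and $\norm{t^*}^2=(1-\alpha+o(1))Np$.
\end{lemma}

\begin{proof}
Condition on the $\omega_a$ and the $s_{a\mu}$. They determine $\Pi$, the $|c_{a\mu}|$, and whether the conclusions of Lemma \ref{lem:A} hold, which we assume. We have $c_{a\mu}=\zeta_{a\mu}|c_{a\mu}|$, where the $\zeta_{a\mu}$ are conditionally independent uniform signs. Fix $\mu$, let $c^\mu=(c_{a\mu})_a\in\R^p$, and write
\[
t^*=\Pi c^\mu+y,\qquad y=\Pi(h-c^\mu).
\]
The vectors $c^\mu$ and $y$ are linear images of $\zeta$, under maps of norm at most $\sqrt2$ and $\sqrt{2N}$ respectively.

\emph{The pattern itself.} Apply Lemma \ref{lem:chaos} with $X_a=\omega_a\omega_a^\top$, for which $\|\sum_aX_a^2\|\le Cpd$. Since $\sqrt{pd}/p\le d^{-c}$,
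\[
H_\mu(\Pi c^\mu)=\frac1p\sum_a\Pi_{aa}c_{a\mu}^2\omega_a\omega_a^\top+o(1)=(1-\alpha)I+o(1)
\]
in operator norm. The same argument with $X_a=1$ gives $f_{\Pi c^\mu}(\xi_\mu)=1-\alpha+o(1)$.

\emph{The other patterns.} Since $\sum_b\Pi_{ab}^2=\Pi_{aa}$, the conditional mean of $y_a^2$ is
\[
\sum_b\Pi_{ab}^2\sum_{\nu\ne\mu}c_{b\nu}^2=(1-\alpha+o(1))N.
\]
Set $w_a=y_a|c_{a\mu}|$. Hoeffding's inequality and Lemma \ref{lem:chaos}, with $X_a=c_{a\mu}^2\omega_a\omega_a^\top$, give
\begin{equation}\label{eq:w}
\norm w_\infty\prec\sqrt N,\qquad\frac1{Np}\sum_aw_a^2\,\omega_a\omega_a^\top=(1-\alpha)I+o(1).
\end{equation}
The same computation, with $\Pi h$ in place of $y$ and $X_a=1$, gives the claim on $\norm{t^*}$.

Now condition also on the signs $\zeta_{a\nu}$ with $\nu\ne\mu$. They determine $w$, and
\[
f_y(\xi_\mu)=\frac1p\sum_a\zeta_{a\mu}w_a\prec\sqrt{N/p}\le\frac C{\sqrt d},\qquad H_\mu(y)=f_y(\xi_\mu)I+\frac1p\sum_a\zeta_{a\mu}w_aY_a .
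\]
We apply (F4) to the last sum. From $Y_a^2=(\norm{\omega_a}^2-2)\omega_a\omega_a^\top+I$ and \eqref{eq:w}, we can take $\sigma^2=\alpha(1-\alpha)+o(1)$. Next, $R\prec\sqrt Nd/p\le C/\sqrt N$. To bound $v$, note that the independent vectors $\operatorname{vec}(Y_a)\mathbf 1\{\norm{\omega_a}^2\le2d\}$ have squared norm at most $5d^2$ and second moment matrix at most $2I$. By the matrix Chernoff inequality, $\sup_{\norm M_F=1}\sum_a\langle Y_a,M\rangle^2\prec p+d^2$, a bound that involves only the frequencies. Thus,
\[
v^2\prec N(p+d^2)/p^2\le C(1/d+1/N).
\]
By (F4), $\norm{H_\mu(y)}\le2\sqrt{\alpha(1-\alpha)}+o(1)$ w.o.p. Adding the two contributions proves \eqref{eq:proj2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:proj}]
Let $J=\lceil\ell^2\rceil$, and set
\[
P=\Big(I-\frac{A^\top A}{9p}\Big)^J,\qquad\Delta=\Big(I-\frac{\Sigma}{9p}\Big)^J .
\]
By the singular value decomposition of $A$, we always have $\norm{P-\Pi}\le\norm\Delta$. The entries of $P$ and $\Delta$ are polynomials of degree $\mathcal O(\ell^2)$ and mass $e^{\mathcal O(\ell^3)}$. In the decoupled model, Lemma \ref{lem:A}(b) gives $\norm\Sigma\le9p$ and $\norm\Delta\le p^{-10}$ w.o.p. By Lemma \ref{lem:transfer}, in the true model $\norm\Sigma\le10p$ and $\norm\Delta\le2p^{-10}$ with probability $1-o(1)$.

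Consider the quantities
\[
\frac{\norm t^2}{Np}-(1-\alpha),\qquad f_t(\xi_\mu)-(1-\alpha),\qquad H_\mu(t)-(1-\alpha)I .
\]
We always have $\norm h\le p^2$, and $\max_a\norm{\omega_a}^2\le2d$ with probability $1-e^{-cd}$. So, in both models and on the events above, replacing $t=\Pi h$ by $t=Ph$ changes these quantities by $o(1)$. For $t=Ph$, they satisfy the conditions of Lemma \ref{lem:transfer} on degree and mass. The bounds of Lemma \ref{lem:dec} therefore pass to the true model, for all $\mu$ simultaneously.

It remains to bound the fourth powers. The event $\mathcal G=\{\norm\Sigma\le9p\}$ does not depend on the signs $\zeta$. On $\mathcal G$, we have $\norm P\le1$, so in the decoupled model $(Ph)_a$ is conditionally a Rademacher sum of variance at most $2N$. Lemma \ref{lem:match} gives $\E\sum_a(Ph)_a^4\le12N^2p+1$. Markov's inequality and $\norm{Ph-t^*}=o(1)$ complete the proof of \eqref{eq:proj1}.
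\end{proof}

\subsection{Proof of Theorem \ref{thm:height}}\label{app:height}

We work with tuples $M=(M_\mu)_{\mu\le N}$ of symmetric $d\times d$ matrices, with the norm $|M|^2=\frac1{Nd}\sum_\mu\norm{M_\mu}_F^2$. Define the tuples
\[
X_a=\Big(\frac{c_{a\mu}Y_a}{\sqrt{pd}}\Big)_\mu,\qquad W(t)=\sum_at_aX_a,\qquad vI=(v_\mu I)_\mu\quad\text{for }v\in\R^N .
\]
With this notation,
\begin{equation}\label{eq:split}
\sqrt{p/d}\,\big(H_\mu(t)\big)_\mu=vI+W(t),\qquad\text{where }v_\mu=\sqrt{p/d}\,f_t(\xi_\mu).
\end{equation}

Fix a constant $\eta>0$, to be chosen later. Write $x_-=\max(-x,0)$, and let $g(x)=\E(x+\eta\chi)_-$ with $\chi\sim\mathcal N(0,1)$. The function $g$ is convex and $1$-Lipschitz. It satisfies $g(x)\ge x_-$ for all $x$, and $g(x)\le\eta$ for $x\ge0$. Let $G$ be a $d\times d$ matrix from the Gaussian orthogonal ensemble, with $\E G_{ij}^2=(1+\delta_{ij})/d$. Note that $G$ and $Y_a/\sqrt d$ have the same mean and covariance. For $\tau\ge0$, define the potential
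\[
\Psi_\tau(M)=\frac1{Nd}\sum_\mu\E_G\tr g(M_\mu+\sqrt\tau G).
\]
Since $g$ is $1$-Lipschitz,
\begin{equation}\label{eq:lip}
|\Psi_\tau(M)-\Psi_0(M')|\le|M-M'|+2\sqrt\tau .
\end{equation}

\begin{lemma}\label{lem:step}
There is $c>0$ such that, in the true model, for every fixed tuple $M$, every $\tau\ge0$ and every $|y|\le\ell^5$,
\[
\P\Big(\big|\Psi_\tau(M+yX_a)-\Psi_{\tau+y^2/p}(M)\big|>d^{-c}/p\Big)\le3e^{-\ell^{14}} .
\]
\end{lemma}

\begin{proof}
We first describe the derivatives of $F(B)=\tr g(B)$. The first one is $DF(B)[X]=\tr(g'(B)X)$, with $\norm{g'(B)}\le1$. For the next two, we use
\[
g(x)=-\frac x2+\int_\R\frac{1-e^{-\eta^2u^2/2}\cos(ux)}{2\pi u^2}\,du .
\]
By Duhamel's formula, the $k$-th derivative of $\tr e^{\ii uB}$ in the direction $X$ is $(\ii u)^k$ times an average of terms $\tr(U_1X\cdots U_kX)$, where the $U_j$ are unitary and do not depend on $X$. Hence, for $k\in\{2,3\}$,
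\begin{equation}\label{eq:duh}
D^kF(B)[X,\dots,X]=\int\tr(U_1X\cdots U_kX)\,d\nu_{B,k},
\end{equation}
for a complex measure $\nu_{B,k}$ whose total variation is bounded in terms of $\eta$ only. By H\"older's inequality for Schatten norms, the third derivative is at most $C\tr|X|^3$. All these properties are preserved by the average over $G$.

Let $G'$ be an independent copy of $G$, viewed as a constant tuple. Since $\Psi_{\tau+y^2/p}(M)=\E\,\Psi_\tau(M+yG'/\sqrt p)$, two Taylor expansions at $M$ give
\[
\Psi_\tau(M+yX_a)-\Psi_{\tau+y^2/p}(M)=yQ_1+\frac{y^2}2Q_2+\mathcal R,
\]
where
\begin{gather*}
Q_1=D\Psi_\tau(M)[X_a],\qquad Q_2=D^2\Psi_\tau(M)[X_a,X_a]-\frac1p\E\,D^2\Psi_\tau(M)[G',G'],\\
|\mathcal R|\le C|y|^3\Big(\frac{\tr|Y_a|^3}{d\,(pd)^{3/2}}+p^{-3/2}\Big).
\end{gather*}
With probability $1-e^{-cd}$ we have $\norm{\omega_a}^2\le2d$. In this case $\tr|Y_a|^3\le Cd^3$, so $|\mathcal R|\le C\ell^{15}/(p\sqrt N)$.

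The first order term has the form
\[
Q_1=\frac1{Nd\sqrt{pd}}\sum_\mu c_{a\mu}\langle B_\mu,Y_a\rangle,\qquad\norm{B_\mu}\le1.
\]
In the decoupled model, the summands are orthogonal and have second moment at most $2d$. Thus, $\norm{Q_1}^\circ_{L^2}\le C/(p\sqrt d)$.

Since $\E^\circ c_{a\mu}^2=1$ and $Y_a/\sqrt d$ has the covariance of $G'$, the second order term has the form
\[
Q_2=\frac1{Nd^2p}\sum_\mu\big(c_{a\mu}^2\,\varphi_\mu(\omega_a)-\E\varphi_\mu(\omega_a)\big).
\]
By \eqref{eq:duh}, $\varphi_\mu(\omega_a)$ is the integral, against a measure of bounded variation, of
\[
\tr(U_1Y_aU_2Y_a)=(\omega_a^\top U_1\omega_a)(\omega_a^\top U_2\omega_a)-\omega_a^\top(U_1U_2+U_2U_1)\omega_a+\tr(U_1U_2).
\]
For unitary $U$, the form $\omega_a^\top U\omega_a$ has mean $\mathcal O(d)$ and fluctuations $\mathcal O(\sqrt d)$ in $L^4$. So $\varphi_\mu$ has mean $\mathcal O(d^2)$ and standard deviation $\mathcal O(d^{3/2})$. Write each summand as $c_{a\mu}^2(\varphi_\mu-\E\varphi_\mu)+(c_{a\mu}^2-1)\E\varphi_\mu$. The triangle inequality for the first parts, and orthogonality for the second parts, give
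\[
\norm{Q_2}^\circ_{L^2}\le C\,\frac{Nd^{3/2}+\sqrt Nd^2}{Nd^2p}=\frac Cp\Big(\frac1{\sqrt d}+\frac1{\sqrt N}\Big).
\]
Both $Q_1$ and $Q_2$ are polynomials of degree at most $6$ in one feature. We conclude by Lemma \ref{lem:tail} with $q=2\lceil\ell^{14}\rceil$, since $N\ge d^\gamma$.
\end{proof}

\begin{lemma}\label{lem:path}
Fix $v\in\R^N$, $t\in\R^p$ and a set $S$ such that $|t_a|\le\ell^5$ for $a\notin S$. In the true model, with probability at least $1-e^{-p\ell^2}$, there is a set $T\subset S^c$ with $|T|\le p/\ell^{11}$ and
\begin{equation}\label{eq:path}
\Psi_{\norm{t_T}^2/p}\big(vI+W(t-t_T)\big)\ge\Psi_{\norm{t_{S^c}}^2/p}\big(vI+W(t_S)\big)-d^{-c}.
\end{equation}
\end{lemma}

\begin{proof}
Reveal the features in $S$, and start from $M=vI+W(t_S)$, $\tau=\norm{t_{S^c}}^2/p$ and $T=\emptyset$. Then reveal the other features in increasing order of the index. At index $a$, test whether
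\[
\Psi_{\tau-t_a^2/p}(M+t_aX_a)\ge\Psi_\tau(M)-d^{-c}/p .
\]
If so, replace $(M,\tau)$ by $(M+t_aX_a,\tau-t_a^2/p)$. If not, add $a$ to $T$ and leave $(M,\tau)$ unchanged. At all times, $\tau$ is the sum of $t_b^2/p$ over the indices $b$ that are in $T$ or not yet tested. So the test is well defined. Each step lowers $\Psi_\tau(M)$ by at most $d^{-c}/p$, and hence \eqref{eq:path} holds at the end.

Feature $a$ is independent of those revealed before it, which determine $(M,\tau)$. By Lemma \ref{lem:step}, its conditional probability of entering $T$ is at most $3e^{-\ell^{14}}$. A given set of $j$ indices is therefore contained in $T$ with probability at most $(3e^{-\ell^{14}})^j$. Consequently,
\[
\P(|T|>p/\ell^{11})\le2^p\big(3e^{-\ell^{14}}\big)^{p/\ell^{11}}\le e^{-p\ell^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:height}]
Let $\iota>0$ be the integral of $(2-\kappa/2+x)_-$ against the semicircle law on $[-2,2]$, and choose $\eta=\sigma_0\iota/2$.

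Consider all triples $(v,t,S)$ as in Lemma \ref{lem:path} such that the entries of $v$ and $t$ lie in $d^{-1}\mathbb Z\cap[-p,p]$. There are at most $e^{Cp\ell}$ of them. So, with probability $1-o(1)$, the conclusion of Lemma \ref{lem:path} holds for all of them. With probability $1-o(1)$, we also have
\begin{equation}\label{eq:good}
|W(x)|\le\frac{2\norm x}{\sqrt p}\ \text{ for all }x,\qquad\norm h^2\le\ell Np,\qquad\max_a\Big|\frac{\norm{\omega_a}^2}d-1\Big|\le\frac\ell{\sqrt d}.
\end{equation}
The first bound is Lemma \ref{lem:rip}(b). The second follows from $\E h_a^2\le2N$ and Markov's inequality, and the third from Bernstein's inequality. We work on these events.

Suppose that $t$ satisfies the hypotheses of the theorem and violates \eqref{eq:height}. Let $v$ be as in \eqref{eq:split}, so that $\norm v_\infty\le\sqrt{2p}$ and $\frac1N\sum_\mu v_\mu<(2-\kappa)\sigma$. Round the entries of $v$ and $t$ towards zero to multiples of $1/d$, obtaining $\tilde v$ and $\tilde t$. Set $\tilde\sigma=\|\tilde t_{S^c}\|/\sqrt p=\sigma+o(1)$. We bound the two sides of \eqref{eq:path} for the triple $(\tilde v,\tilde t,S)$.

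\emph{Left side.} All matrices in \eqref{eq:split} are positive semidefinite, so $\Psi_0(vI+W(t))\le\eta$. Moreover, $\|t-\tilde t\|\le\sqrt p/d$ and $\|\tilde t_T\|^2/p\le1/\ell$. By \eqref{eq:lip} and \eqref{eq:good}, the left side is at most $\eta+o(1)$.

\emph{Right side.} Let $M=\tilde vI+W(\tilde t_S)$ and $\bar v=\frac1{Nd}\sum_\mu\tr M_\mu$. Then,
\[
\bar v=\frac1N\sum_\mu\tilde v_\mu+\frac1{N\sqrt{pd}}\sum_{a\in S}\tilde t_ah_a\Big(\frac{\norm{\omega_a}^2}d-1\Big).
\]
By Cauchy--Schwarz and \eqref{eq:good}, the second term is $\mathcal O(\ell^{3/2}/\sqrt d)$. Thus, $\bar v\le(2-\kappa/2)\tilde\sigma$. The function $B\mapsto\E_G\tr g(B+\tilde\sigma G)$ is convex and invariant under orthogonal conjugation. Averaging over a Haar conjugation and over $\mu$, Jensen's inequality gives
\[
\Psi_{\tilde\sigma^2}(M)\ge\frac1d\E\tr g(\bar vI+\tilde\sigma G)\ge\frac{\tilde\sigma}d\,\E\tr\big((2-\kappa/2)I+G\big)_-\ge\sigma_0\iota-o(1),
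\]
where the last step is Wigner's theorem. So the right side is at least $2\eta-o(1)$, a contradiction. All error terms are uniform in $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

(i) By construction $At^*=0$, and by Theorem \ref{thm:proj} we have $f_{t^*}(\xi_\mu)>0$. Hence $\nabla\En_{t^*}(\xi_\mu)=0$ and $\nabla^2\En_{t^*}(\xi_\mu)=H_\mu(t^*)/f_{t^*}(\xi_\mu)$. The bound on the Hessian follows from \eqref{eq:proj2}, and $2\sqrt{\alpha/(1-\alpha)}<1$ exactly when $\alpha<1/5$.

(ii) Removing patterns preserves \eqref{eq:nec} and Assumption \ref{ass:sep}. After keeping a constant fraction of the patterns and decreasing $\gamma$, we may assume $1/5<\alpha\le1/4$. Choose $\kappa\in(0,1)$ such that $(2-\kappa)\sqrt\alpha>\sqrt{1-\alpha}$, and let $\sigma_0=1/11$. We work on the events of Lemma \ref{lem:rip} and of Theorems \ref{thm:proj} and \ref{thm:height}.

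Suppose that $t$ satisfies \eqref{eq:nec}, and normalize it so that $\norm t^2=p$. Let $S$ and $\sigma$ be as in Theorem \ref{thm:height}, so that $|S|\le p/\ell^{10}$. Since $At_S=-At_{S^c}$,
\[
\frac n2\norm{t_S}^2\le\norm{At_S}^2\le10p\norm{t_{S^c}}^2 .
\]
As $n\ge p/5$, this gives $\norm{t_S}\le10\norm{t_{S^c}}$, and so $\sigma\ge\sigma_0$. Thus, \eqref{eq:height} holds.

On the other hand, $\sum_\mu f_t(\xi_\mu)=\langle t,h\rangle/p=\langle t,t^*\rangle/p$, because $t\in\ker A$. By Cauchy--Schwarz and \eqref{eq:proj1}, $\norm{t^*_S}^2\le(|S|\,\ell N^2p)^{1/2}=o(Np)$. Therefore,
\[
\frac1N\sum_\mu f_t(\xi_\mu)\le\frac{\norm{t_{S^c}}\norm{t^*}+\norm{t_S}\norm{t^*_S}}{Np}\le\frac{\sigma\sqrt{1-\alpha}+o(1)}{\sqrt N}.
\]
Comparing with \eqref{eq:height} yields $(2-\kappa)\sqrt\alpha\le\sqrt{1-\alpha}+o(1)$, which contradicts the choice of $\kappa$. \qed

\section{Proofs for the Hebbian Rule}\label{app:hebb}

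Let $K(\delta)=e^{-\norm\delta^2/2}$. In this appendix, $C_r$ depends only on $r$, and in particular not on $\alpha$.

\begin{lemma}\label{lem:center}
With probability $1-o(1)$, for all $\mu$, we have $f_h(\xi_\mu)=1+o(1)$ and $\norm{\nabla f_h(\xi_\mu)}^2=\alpha+o(1)$.
\end{lemma}

\begin{proof}
In the decoupled model, $f_h(\xi_\mu)=\frac1p\sum_ah_ac_{a\mu}$ has mean $1$ and variance $\mathcal O(N/p)$. The quantity $V=\frac1{Np}\sum_ah_a^2s_{a\mu}^2$ has mean $1+\mathcal O(1/N)$ and variance $\mathcal O(1/p)$. By (F1), both equal $1+o(1)$ w.o.p. Given the phases, $\nabla f_h(\xi_\mu)=-\frac1p\sum_ah_as_{a\mu}\omega_a$ is a centered Gaussian vector with covariance $(NV/p)I_d$. So its squared norm is $\alpha+o(1)$ w.o.p. Lemma \ref{lem:transfer} carries the two claims to the true model.
\end{proof}

\begin{lemma}\label{lem:unif}
With probability $1-o(1)$, for all $\mu$,
\[
\sup_{\norm\delta\le r}\norm{\nabla^2f_h(\xi_\mu+\delta)-\nabla^2K(\delta)}\le C_r\sqrt\alpha+o(1).
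\]
\end{lemma}

\begin{proof}
For $\norm\delta\le r$ and $\norm u\le1$,
\begin{equation}\label{eq:proc}
-u^\top\nabla^2f_h(\xi_\mu+\delta)u=\frac{\sqrt2}p\sum_ah_a\cos(\theta_{a\mu}+\omega_a^\top\delta)(\omega_a^\top u)^2 .
\end{equation}
This is an average of i.i.d.\ terms, with mean $-\sum_\nu u^\top\nabla^2K(\xi_\mu-\xi_\nu+\delta)u$. The terms with $\nu\ne\mu$ contribute $o(1)$ to the mean, since $\norm{\xi_\mu-\xi_\nu}\ge m$. It remains to bound the fluctuations.

\emph{Truncation.} By Lemma \ref{lem:tail}, $\norm{h_a}_{L^4}\le4\sqrt N$ and $\P(|h_a|>\ell^2\sqrt N)\le e^{-\ell^2}$. Set $\bar h_a=h_a\mathbf 1\{|h_a|\le\ell^2\sqrt N\}$ and
\[
F_a(\delta,u)=\bar h_a\cos(\theta_{a\mu}+\omega_a^\top\delta)\min\{(\omega_a^\top u)^2,\ell^2\}.
\]
By H\"older's inequality, replacing the summands of \eqref{eq:proc} by $F_a$ changes the mean by $o(1)$. With probability $1-o(1)$, we have $\bar h=h$. Then the replacement changes the average by at most $C\ell^2\sqrt N\,L(u)^2/p$, where
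\[
L(u)^2=\sum_a\max\{|\omega_a^\top u|-\ell/2,0\}^2 .
\]
For fixed $u$, the quantity $L(u)$ is a $1$-Lipschitz function of the frequencies, with mean at most $1$. With probability $1-o(1)$, it is also $2\sqrt p$-Lipschitz in $u$. Gaussian concentration and a $(1/p)$-net give $\sup_uL(u)^2\le Cd\ell$ with probability $1-o(1)$. So the change is at most $C\ell^3/\sqrt N=o(1)$.

\emph{Chaining.} Let $(\delta,u)$ and $(\delta',u')$ be at distance $\rho$. Then $|F_a(\delta,u)-F_a(\delta',u')|\le BV$, where
\begin{align*}
B&=2|\bar h_a|\big(1+\min\{(\omega_a^\top u)^2,\ell^2\}+\min\{(\omega_a^\top u')^2,\ell^2\}\big),\\
V&=|\omega_a^\top(\delta-\delta')|+|\omega_a^\top(u-u')| .
\end{align*}
With absolute constants, $B\le C\ell^4\sqrt N$, $\norm B_{L^3}\le C\sqrt N$ and $\norm V_{L^q}\le C\rho\sqrt q$. Hence, for integers $k\ge2$,
\[
\E(BV)^k\le(C\ell^4\sqrt N)^{k-2}\norm B_{L^3}^2\norm V_{L^{3k}}^k\le k!\,CN\rho^2\,(C\ell^4\sqrt N\rho)^{k-2}.
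\]
By Bernstein's inequality, with probability at least $1-2e^{-\tau}$, the increment of $\frac1p\sum_a(F_a-\E F_a)$ between the two points is at most
\[
C\rho\big(\sqrt{N\tau/p}+\ell^4\sqrt N\,\tau/p\big).
\]
The index set has $2^{-j}$-nets of size at most $e^{C_r(j+1)d}$, and the process is continuous and vanishes at $(0,0)$. Apply the last bound to all links of the $j$-th level of the chain, with $\tau=C_r(j+1)d$, and sum over $j\ge0$. With probability at least $1-e^{-d}$, the supremum of the centered process is at most
\[
C_r\big(\sqrt{Nd/p}+\ell^4\sqrt Nd/p\big)=C_r\sqrt\alpha+o(1).
\]
A union bound over $\mu$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hebb}]
By Lemmas \ref{lem:center} and \ref{lem:unif}, and by integration from $\delta=0$, the function $f_h(\xi_\mu+\delta)-K(\delta)$ and its first two derivatives have norm at most $C_r\sqrt\alpha$ on $\{\norm\delta\le r\}$. On this ball, $K\ge e^{-r^2/2}$ and $\nabla^2(-\log K)=I$. Recall that
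\[
\nabla^2\En_h=-\frac{\nabla^2f_h}{f_h}+\frac{\nabla f_h\nabla f_h^\top}{f_h^2}.
\]
So we can choose $\alpha_r\le1/4$ such that $f_h>0$ and $\norm{\nabla^2\En_h-I}\le1/4$ on $B_\mu$.

The map $x\mapsto x-\eta\nabla\En_h(x)$ is then $(1-3\eta/4)$-Lipschitz on $B_\mu$. By Lemma \ref{lem:center}, it moves the center by $\eta(\sqrt\alpha+o(1))\le3\eta r/4$, so it maps $B_\mu$ into itself. Its unique fixed point $\hat\xi_\mu$ is the minimizer of $\En_h$ on $B_\mu$, and the rate of convergence follows. Finally, $\nabla\En_h(\xi_\mu)=\bar H(\xi_\mu-\hat\xi_\mu)$, where $\bar H$ is the average Hessian on the segment between the two points. Since $\|\bar H-I\|\le1/4$ and $\norm{\nabla\En_h(\xi_\mu)}=\sqrt\alpha+o(1)$, we obtain \eqref{eq:err}.
\end{proof}

\end{document}
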